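\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Replay}{\text{Replay}\xspace}
\newcommand{\ALG}{\textsc{ALG}\xspace}
\newcommand{\OPT}{\textsc{OPT}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Constant Competitive Ratio for Weighted Interval Selection\\ with Revoking in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For online selection of disjoint intervals with arbitrary weights and lengths, it is known that neither revoking nor a random arrival order allows a constant competitive ratio. We show that the two together do. When the number $n$ of intervals is known, a polynomial-time algorithm has ratio $1/(2e)\approx 0.18$.

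Our main theorem needs no geometry. Suppose that every induced bipartite subgraph of the conflict graph has at most $b$ edges per vertex, where the integer $b\ge1$ and $n$ are known. Then an exponential-time revoking algorithm has ratio greater than $1/(e(2b+1))$ in random order, for arbitrary weights. No algorithm has ratio greater than $1/(2b)$, even for unit weights and with $o(n)$ bits of advice. This gives constant ratios for chordal graphs and disks, and determines the optimal ratio $\Theta(1/\rho)$ for graphs of inductive independence number $\rho$. The ratio remains $\Omega(1/b)$ when $n$ is unknown and the objective is monotone submodular.
\end{abstract}

\section{Introduction}

In the Online Weighted Interval Selection problem, $n$ intervals with nonnegative weights are presented one at a time. An algorithm holds a set of pairwise disjoint intervals, and its goal is to finish with as much weight as possible. An interval can be accepted only when it arrives. With \emph{revoking}, a held interval may later be dropped, but it cannot be recovered. The same problem can be posed for any conflict graph $G=(V,E)$. An arriving vertex $v$ reveals its weight $w(v)$ and its edges to the earlier vertices, and the held set must always be independent. In the \emph{random order model}, an adversary chooses the weighted graph and the vertices arrive in a uniformly random order.

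Let \ALG be the final weight held by an algorithm, and let \OPT be the maximum weight of an independent set. The algorithm has \emph{competitive ratio} at least $c$ if $\E[\ALG]\ge c\cdot\OPT-\beta$ on all inputs, for some constant $\beta$. All algorithms in this paper have $\beta=0$.

Constant ratios are known when the weights or the lengths are restricted. For unit weights with revoking, Emek, Halld\'orsson and Ros\'en \cite{EHR} obtained $1/6$ in adversarial order by randomization, and Borodin and Karavasilis \cite{BK24} obtained $2/5$ deterministically in random order. Equal lengths, and weights given by suitable functions of the length, are treated in \cite{Woe,FPZ,BK23,BKZ}. The unrestricted problem faces two barriers. In adversarial order, no revoking algorithm has a constant ratio. This was proved by Woeginger \cite{Woe} for deterministic algorithms and by Canetti and Irani \cite{CI} for randomized ones. In random order without revoking, G\"obel, Hoefer, Kesselheim, Schleiden and V\"ocking \cite{GHKSV} proved that every algorithm has ratio $O((\log\log n)^2/\log n)$.

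The paper \cite{GHKSV} is also the closest work on the algorithmic side. A graph has \emph{inductive independence number} at most $\rho$ if its vertices can be ordered from left to right so that no vertex has more than $\rho$ pairwise nonadjacent neighbors on its right. Intervals, ordered by right endpoints, have $\rho=1$. For such graphs in random order, and without revoking, \cite{GHKSV} obtains $\Omega(1/\rho^2)$ for unit weights and $\Omega(1/(\rho^2\log n))$ for general weights. Other logarithmic or polylogarithmic guarantees appear in \cite{IW,GKK}. For the secretary problem under general downward-closed constraints, the optimal ratio is $\Theta(1/\log n)$ \cite{RS,Zha}.

Our starting point is the work of Li, Lavasani and Pankratov \cite{LLP}. They showed that on a simple chain of unweighted intervals in random order, the algorithm Revoke-to-the-Left beats every deterministic guarantee for adversarial order, yet loses to a greedy algorithm that never revokes. They ask for a better understanding of random versus adversarial order beyond the simple chain. Their comparison leaves open how much can be gained by using revoking and random order \emph{together}.

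We show that the combination overcomes both barriers above. For arbitrary weights and lengths, with $n$ known, a polynomial-time algorithm has ratio $1/(2e)$ (Theorem~\ref{thm:intervals}). To our knowledge this is the first constant ratio for the problem.

Our main result gives a structural reason for the constant. Say that $G$ has \emph{bipartite density} at most $b$ if every induced bipartite subgraph $H$ has at most $b|V(H)|$ edges. Throughout, $b$ is a positive integer. The condition only concerns the conflicts between two solutions, so cliques and degrees may be arbitrarily large. For known $b$ and $n$, and with no limit on running time, we prove
\[
\frac{1}{e(2b+1)}\ <\ \text{the optimal ratio with revoking in random order}\ \le\ \frac1{2b}
\]
(Theorems~\ref{thm:main} and~\ref{thm:ub}). Chordal graphs have $b=1$, and disks of arbitrary radii have $b=2$. The optimal ratio is $\Theta(1/d)$ for unions of $d$ intervals and $\Theta(1/\rho)$ for inductive independence number $\rho$. For unit weights our algorithm never revokes, so it also improves the $\Omega(1/\rho^2)$ of \cite{GHKSV} to the optimal order, at the price of exponential time. With revoking, the ratio remains $\Omega(1/b)$ for unknown $n$ and monotone submodular objectives (Theorem~\ref{thm:sub}). Given $n$, $\rho$ and the left-to-right order, we obtain $\Omega(1/\rho^2)$ for general weights in polynomial time (Theorem~\ref{thm:poly}). Finally, beating $1/(2b)$ requires $\Omega(n)$ bits of advice (Theorem~\ref{thm:advice}).

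Revoke-to-the-Left settles each conflict by its direction. We also give directions to conflicts, but only in the analysis. Random order makes conflicts of one direction rare, and the held weight pays for those of the other. The scheme of comparing each arrival with a solution on the items seen so far, analyzed backwards in time, is due to Kesselheim, Radke, T\"onnis and V\"ocking \cite{KRTV}. Ezra, Feldman, Gravin and Tang \cite{EFGT} let a matching algorithm simulate itself on reorderings of the past, in order to compute availability probabilities. We use such a simulation to replace the weights. Sparsity of the graph between two solutions is familiar from offline local search \cite{CH}.

We do not determine the best constant for intervals. It would also be interesting to close the factor of about $e$ above, and to reach $\Omega(1/\rho)$ in polynomial time.

\section{Revoke-by-Replay in the random order model}

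Let $v_1,\dots,v_n$ be the arrival order, let $S_t=\{v_1,\dots,v_t\}$, and let $A_t$ be the set held after step $t$. Fix an optimal solution $O$. Write $N(v)$ for the set of neighbors of $v$, $w(X)=\sum_{v\in X}w(v)$, and $z_+=\max(z,0)$. The \emph{gain} of $v$ against a held set $A$ is
\[
\gamma(v,A)=\bigl(w(v)-w(A\cap N(v))\bigr)_+ .
\]
To \emph{offer} $v$ means the following: if its gain is positive, accept it and revoke its held neighbors; otherwise reject it. An offer increases the held weight by exactly the gain.

We use two conventions. First, vertices carry distinct names, which serve to break ties independently of the arrival order. If names are not supplied, the algorithm draws independent random names, and we condition on them. Second, a vertex may be revoked at any time. This adds no power, since an unwanted vertex can be kept until it conflicts with an accepted one.

We begin with intervals. For a set $S$ of intervals, let $M(S)$ be a disjoint subset of maximum weight. It is computed by the usual dynamic program, with ties broken by names. The \emph{basic algorithm} with parameter $m$ rejects the first $m$ intervals. For $t>m$, it offers $v_t$ if $v_t\in M(S_t)$ and rejects it otherwise.

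\begin{theorem}\label{thm:intervals}
When $n$ is known, there is a polynomial-time revoking algorithm with competitive ratio at least $1/(2e)$ in the random order model, for intervals of arbitrary weights and lengths.
\end{theorem}

\begin{proof}
For $n\le2$, accept the first interval. For $n\ge3$, use the basic algorithm with some $2\le m<n$.

Fix $t>m$, and condition on $S_t$ and on $v_t=v\in M(S_t)$. Consider $S\subseteq S_t\setminus\{v\}$ with $|S|>m$. Call a member of $M(S)$ that meets $v$ \emph{inner} if it is contained in $v$, and \emph{crossing} otherwise. The inner members have total weight at most $w(v)$, since they could replace $v$ in $M(S_t)$. There are at most two crossing members, one on each side. Fix a two-element set $D(S)\subseteq S$ that contains them.

Reveal $v_{t-1},v_{t-2},\dots$ in this order. Just before $v_s$ is revealed, $S_s$ is known and $v_s$ is uniform in it. Hence the event $X$ that $v_s\notin D(S_s)$ for all $m<s<t$ has probability
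\[
\prod_{s=m+1}^{t-1}\Bigl(1-\frac2s\Bigr)=\frac{m(m-1)}{(t-1)(t-2)} .
\]
These factors do not depend on what is revealed. So, conditioned on $X$, each $v_s$ is uniform in $S_s\setminus D(S_s)$. On $X$, every held interval that meets $v$ is some $v_s$ that is an inner member of $M(S_s)$. Therefore
\[
\E\bigl[w(A_{t-1}\cap N(v))\mid X\bigr]\le h_t\,w(v),\qquad\text{where } h_t=\sum_{s=m+1}^{t-1}\frac1{s-2},
\]
and the expected gain of $v$ is at least $\Pr[X]\,(1-h_t)_+\,w(v)$.

Now remove the conditioning. Since $O\cap S_t$ is feasible,
\[
\E\bigl[w(v_t)\one\{v_t\in M(S_t)\}\bigr]=\frac{\E[w(M(S_t))]}{t}\ge\frac{\OPT}{n}.
\]
From $h_{t+1}=h_t+\frac1{t-2}$ we get $\frac{1-h_t}{(t-1)(t-2)}=\frac{h_{t+1}}{t-1}-\frac{h_t}{t-2}$. Summing the gains over $m<t\le n$ thus gives $\E[\ALG]\ge B(n,m)\cdot\OPT$, where
\[
B(n,m)=\frac{m(m-1)}{n(n-1)}\sum_{j=m-1}^{n-2}\frac1j .
\]

\begin{table}[ht!]
\centering
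\caption{Choices of $m$ for small $n$.}\label{tab:small}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$ & 3 & 4 & 5 & 6 & 7\\ \hline
$m$ & 2 & 3 & 3 & 4 & 5\\ \hline
$B(n,m)$ & $1/3$ & $1/4$ & $1/4$ & $7/30$ & $3/14$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab:small} covers $n\le7$. For $n\ge8$, choose $m$ so that $x=\frac{m-1}{n-1}$ is within $\frac1{2(n-1)}$ of $e^{-1/2}$. Then $0.53<x<0.68$, and so $x(1-x)\ln(1/x)>0.08$. The function $x^2\ln(1/x)$ has its maximum $1/(2e)$ at $e^{-1/2}$, and its second derivative is at least $-3$ on $(0,1]$. Since $m/n=x+(1-x)/n$,
\[
B(n,m)\ge\Bigl(x+\frac{1-x}{n}\Bigr)x\ln\frac1x\ge\frac1{2e}-\frac{3}{8(n-1)^2}+\frac{0.08}{n}\ge\frac1{2e}.\qedhere
\]
\end{proof}

This proof relies on replacing an interval by those inside it, which has no counterpart in a general graph. We now define the ``Revoke-by-Replay'' (\Replay) algorithm, which sees only the conflict graph. It has a parameter $m\ge0$ and rejects the first $m$ vertices. At a step $t>m$, with $S=S_t$, it acts as follows.
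\begin{enumerate}
\item For each $v\in S$, compute $g(v,S)=\E[\gamma(v,A)]$, where $A$ is the set that \Replay, with the same $m$, holds after receiving $S\setminus\{v\}$ in a uniformly random order.
\item Find an independent set $I(S)\subseteq S$ that maximizes $\sum_{v\in I(S)}g(v,S)$, with ties broken by names.
\item Offer $v_t$ if $v_t\in I(S)$, and reject it otherwise.
\end{enumerate}
Step 1 refers only to shorter inputs made of vertices already seen. So the algorithm is well defined by induction on $|S|$. It can be run in exponential time by tabulating the distribution of the held set for every subset. Note that $g(\cdot,S)$ and $I(S)$ depend on the set $S$ and not on its order.

\begin{theorem}\label{thm:main}
Let $G$ have bipartite density at most $b$ and arbitrary nonnegative weights. With $m$ drawn from the binomial distribution $\mathrm{Bin}\bigl(n,\frac{b}{2b+1}\bigr)$, \Replay has competitive ratio at least
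\[
\frac{(2b)^{2b}}{(2b+1)^{2b+1}}>\frac1{e(2b+1)}
\]
in the random order model. For unit weights it never revokes.
\end{theorem}

Until the proof of the theorem, $m$ is fixed. Let $\Phi_t=\E[w(A_t)]$, which is nondecreasing in $t$. The first lemma says that, in expectation, each step of \Replay gains as much as it would by knowing $O$ and offering exactly its members.

\begin{lemma}\label{lem:compare}
For $m\le t<n$,
\[
\Phi_{t+1}-\Phi_t\ge\frac1{n-t}\,\E\sum_{o\in O\setminus S_t}\gamma(o,A_t).
\]
\end{lemma}

\begin{proof}
Given $S_{t+1}=S$, the vertex $v_{t+1}$ is uniform in $S$. Given also $v_{t+1}=v$, the order of $S\setminus\{v\}$ is uniform, so the expectation of $\gamma(v,A_t)$ is $g(v,S)$. Hence every rule $J$ that assigns to each set $S$ a subset $J(S)$ satisfies
\[
\E\bigl[\one\{v_{t+1}\in J(S_{t+1})\}\,\gamma(v_{t+1},A_t)\bigr]=\frac1{t+1}\,\E\sum_{v\in J(S_{t+1})}g(v,S_{t+1}).
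\]
For $J(S)=I(S)$, the left side is $\Phi_{t+1}-\Phi_t$. For $J(S)=O\cap S$, the right side is no larger, by the choice of $I(S)$. Thus
\[
\Phi_{t+1}-\Phi_t\ge\E\bigl[\one\{v_{t+1}\in O\}\,\gamma(v_{t+1},A_t)\bigr].
\]
Given $v_1,\dots,v_t$, the vertex $v_{t+1}$ is uniform among the other $n-t$ vertices, and the claim follows.
\end{proof}

Offering every vertex would also satisfy Lemma~\ref{lem:compare}, but then one held vertex could block all of $O$. The next lemma shows that restricting the offers to $I(S_t)$ prevents this. For integers $0\le a\le c$, define
\[
q(a,c)=\prod_{s=a+1}^{c}\Bigl(1-\frac bs\Bigr)_+ .
\]

\begin{lemma}\label{lem:safe}
For $m\le t\le n$, there is a random set $Z_t\subseteq O\setminus S_t$ such that

(i) $\Pr[o\in Z_t]\ge\frac{n-t}{n}\,q(m,t)$ for every $o\in O$, and

(ii) every $u\in A_t$ has at most $b$ neighbors in $Z_t$.
\end{lemma}

\begin{proof}
Let $S\subseteq V$ with $|S|>m$. The sets $I(S)$ and $O\setminus S$ are disjoint and independent, so they induce a bipartite graph. Any $k$ of its edges have at least $k/b$ endpoints, by the density assumption. By Hall's theorem, each edge can be assigned to one of its endpoints so that every vertex receives at most $b$ edges. Fix such an assignment for each $S$. For $o\in O\setminus S$, let $D(o,S)\subseteq I(S)$ consist of the other endpoints of the edges assigned to $o$. Define
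\[
Z_t=\{o\in O\setminus S_t:\ v_s\notin D(o,S_s)\text{ for all }m<s\le t\}.
\]

(i) We have $o\notin S_t$ with probability $(n-t)/n$. Condition on such a set $S_t$, and reveal $v_t,v_{t-1},\dots$ in this order. Just before $v_s$ is revealed, $D(o,S_s)$ is a known set of at most $b$ vertices. So $v_s$ avoids it with probability at least $(1-b/s)_+$. Multiplying these bounds gives (i).

(ii) Let $u=v_s\in A_t$. Then $m<s\le t$ and $u\in I(S_s)$. If $o\in Z_t$ is adjacent to $u$, then $uo$ is an edge of the bipartite graph for $S_s$. It is not assigned to $o$, because $u\notin D(o,S_s)$. So it is one of the at most $b$ edges assigned to $u$.
\end{proof}

Together, the two lemmas give the recurrence behind Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:rec}
For $m\le t<n$,
\[
\Phi_{t+1}\ge\Bigl(1-\frac b{n-t}\Bigr)_+\Phi_t+q(m,t)\,\frac{\OPT}{n}.
\]
\end{proposition}

\begin{proof}
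Gains are nonnegative and $|Z_t|\le n-t$. By Lemma~\ref{lem:safe}(ii),
\[
\sum_{o\in O\setminus S_t}\gamma(o,A_t)\ge\sum_{o\in Z_t}\bigl(w(o)-w(A_t\cap N(o))\bigr)\ge w(Z_t)-\min(b,n-t)\,w(A_t).
\]
Take expectations, and apply Lemma~\ref{lem:safe}(i) and Lemma~\ref{lem:compare}.
\end{proof}

\begin{corollary}\label{cor:sum}
For $m\le T\le n$,
\[
\Phi_n\ge\frac{\OPT}{n}\sum_{t=m}^{T-1}q(m,t)\,q(n-T,n-1-t).
\]
\end{corollary}

\begin{proof}
Iterate Proposition~\ref{prop:rec} from $\Phi_m=0$ to $\Phi_T$. The term added at index $t$ is later multiplied by $\prod_{j=t+1}^{T-1}\bigl(1-\frac b{n-j}\bigr)_+=q(n-T,n-1-t)$. Finally, $\Phi_n\ge\Phi_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $k=\min(b,c)$, we have $q(a,c)=\binom ak/\binom ck$. Hence
\begin{equation}\label{eq:bin}
\E[q(a,c)]=z^k\ge z^b\qquad\text{when }a\sim\mathrm{Bin}(c,z).
\end{equation}
Let $\tau=b/(2b+1)$. Take independent uniform points $x_1,\dots,x_n\in[0,1]$, independent of the arrival order. Let $m$ be the number of points below $\tau$; it has the required distribution. Let $T$ be the number of points below $1-\tau$, and let $t_i$ be the number of points below $x_i$. The sum in Corollary~\ref{cor:sum} equals
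\[
\sum_{i=1}^n\one\{\tau<x_i<1-\tau\}\;q(m,t_i)\,q(n-T,n-1-t_i).
\]
Given $x_i=x\in(\tau,1-\tau)$ and $t_i=t$, the variables $m$ and $n-T$ are independent, with distributions $\mathrm{Bin}(t,\frac\tau x)$ and $\mathrm{Bin}(n-1-t,\frac\tau{1-x})$. By \eqref{eq:bin} and $x(1-x)\le1/4$,
\[
\E[\ALG]\ge\OPT\int_\tau^{1-\tau}\Bigl(\frac{\tau^2}{x(1-x)}\Bigr)^b dx\ge(1-2\tau)(2\tau)^{2b}\,\OPT=\frac{\OPT}{(2b+1)\bigl(1+\frac1{2b}\bigr)^{2b}} .
\]
This is the stated bound. For unit weights, a vertex has positive gain only if it has no held neighbor, so nothing is revoked.
\end{proof}

\begin{corollary}\label{cor:classes}
In the random order model, with $n$ known and arbitrary weights, \Replay has competitive ratio at least

(i) $4/27$ on chordal graphs;

(ii) $256/3125$ on closed disks of arbitrary radii in the plane;

(iii) $1/(e(2d+1))$ when each item is a union of at most $d$ intervals;

(iv) $1/(e(2\rho+1))$ on graphs of inductive independence number at most $\rho$.

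\noindent It needs neither a geometric representation nor the left-to-right order.
\end{corollary}

\begin{proof}
We bound the number of edges between two disjoint independent sets $I$ and $J$.

(i) A bipartite chordal graph is a forest, so we can take $b=1$.

(ii) Enlarge the disks slightly and put the centers in general position, without changing the graph. Draw each edge as the segment between two centers. Suppose that edges $uv$ and $u'v'$ cross, where $u,u'\in I$ and $v,v'\in J$. By the triangle inequality, $|uu'|+|vv'|\le|uv|+|u'v'|$, and this is at most the sum of the four radii. Then $u$ meets $u'$ or $v$ meets $v'$, a contradiction. So the graph is planar and bipartite, and we can take $b=2$.

(iii) The items in $I\cup J$ have at most $d(|I|+|J|)$ connected pieces in total. The intersection graph of the pieces is a bipartite interval graph, hence a forest. So we can take $b=d$.

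(iv) Charge each edge to its left endpoint. Every vertex is charged at most $\rho$ times, so we can take $b=\rho$.
\end{proof}

\section{Unknown length, submodular objectives and polynomial time}

The algorithms studied in \cite{BK24,LLP} do not know $n$. Revoking removes this assumption from \Replay as well. At the same time, we replace the weights by a monotone submodular function $f$ with $f(\emptyset)=0$, which the algorithm can evaluate on sets of arrived vertices. Write $f(v\mid U)=f(U\cup\{v\})-f(U)$. The swap rule below, which records marginal values at acceptance, is borrowed from streaming submodular maximization \cite{CK}.

\begin{theorem}\label{thm:sub}
On graphs of bipartite density at most $b$, with a monotone submodular objective, there is a randomized revoking algorithm with competitive ratio at least $1/(76b)$ in the random order model. It knows neither $n$ nor $b$. No bound on its running time is claimed.
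\end{theorem}

\begin{proof}
First fix $m$, and modify \Replay as follows. Besides the held set $A$, it stores the set $U$ of all vertices it has accepted. On accepting $v$, it records $\nu(v)=f(v\mid U)$ and then adds $v$ to $U$. The gain of a new vertex is now
\[
\gamma(v)=\begin{cases}f(v\mid U)-\nu(A\cap N(v))&\text{if }f(v\mid U)>2\nu(A\cap N(v)),\\ 0&\text{otherwise.}\end{cases}
\]
Steps 1--3 use this gain and are otherwise unchanged. An acceptance increases $f(U)$ by $\nu(v)$, and increases $\nu(A)$ by $\gamma(v)\ge\nu(v)/2$. Thus $f(U)\le2\nu(A)$. Also $f(A)\ge\nu(A)$ by submodularity.

Put $\Phi_t=\E[\nu(A_t)]$. Lemmas~\ref{lem:compare} and~\ref{lem:safe} hold with the same proofs. We always have $\gamma(v)\ge f(v\mid U)-2\nu(A\cap N(v))$. So, after step $t$,
\[
\sum_{o\in Z_t}\gamma(o)\ge f(Z_t\cup U)-f(U)-2b\,\nu(A_t)\ge f(Z_t)-(2b+2)\,\nu(A_t).
\]
Order $O$ arbitrarily, and let $w(o)\ge0$ be the marginal value of $o$ over its predecessors. Then $w(O)=\OPT$ and $f(Z_t)\ge w(Z_t)$. The two lemmas now give
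\begin{equation}\label{eq:sub}
\Phi_{t+1}-\Phi_t\ge q(m,t)\frac{\OPT}{n}-\frac{2b+2}{n-t}\,\Phi_t .
\end{equation}

Suppose that $n/4<m\le n/2$, and let $k=\lceil n/(8b)\rceil$. For $m\le t<m+k$ we have $t-m<n/(8b)$. Hence $q(m,t)\ge1-(t-m)b/m\ge1/2$. Also $n-t>3n/8$, so $(2b+2)/(n-t)\le11b/n$. Summing \eqref{eq:sub} over these $t$ and using $\Phi_t\le\Phi_n$, we get
\[
\Phi_n\ge\frac kn\Bigl(\frac{\OPT}2-11b\,\Phi_n\Bigr).
\]
Since $n/k\le8b$, it follows that $\Phi_n\ge\OPT/(38b)$.

It remains to choose $m$. Pick a parity by one fair coin. For each $j\ge0$ of this parity, when vertex number $2^j+1$ arrives, revoke everything and switch to the algorithm with $m=2^j$. This is possible because that algorithm holds nothing after $m$ steps. Before the first switch, hold $v_1$; this handles $n=1$. For $n\ge2$, take $j$ with $n/4<2^j\le n/2$. With probability $1/2$ it has the chosen parity, and then the switch to $m=2^j$ is the last one.
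\end{proof}

Next we turn to running time. The analysis of Revoke-to-the-Left in \cite{LLP} uses the fact that an interval is never influenced by those on its right. The residual weights of the local ratio method \cite{BBFNS,YB} have the same property. We compute them on a sample, as \cite{GHKSV} does with a greedy solution, and check them against a second sample.

\begin{theorem}\label{thm:poly}
Let $G$ have inductive independence number at most $\rho$. Suppose that $n$ and $\rho\ge1$ are known, and that the left-to-right order is revealed on the arrived vertices. Then a randomized polynomial-time revoking algorithm has competitive ratio at least $1/(192\rho(\rho+3))$ in the random order model, for arbitrary weights.
\end{theorem}

\begin{proof}
Draw $n$ independent uniform labels from $\{1,2,3\}$, sort them, and attach them to the arrivals in order. This cuts the input into consecutive blocks $P,Q,R$, and each vertex lies in a uniformly random block, independently of the others. Ignore vertices of weight zero. Let $L(v)$ be the set of left neighbors of $v$. Define, from left to right,
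\[
y(v)=\bigl(w(v)-y(P\cap L(v))\bigr)_+,\qquad x(v)=\frac{y(v)}{w(v)},
\]
and for $X\subseteq V$ let
\[
\ell(v,X)=\sum_{u\in X\cap L(v)}x(u)\min(w(u),w(v)).
\]
The algorithm rejects $P$ and $Q$. A vertex $v\in R$ \emph{passes} if $\ell(v,Q)\le6\rho\,w(v)$. A passing vertex is \emph{marked} independently with probability $p\,x(v)$, where $p=1/(48\rho)$. All this can be computed when $v$ arrives. The algorithm holds the marked vertices that so far have no heavier marked neighbor, with ties broken by names. Therefore
\begin{equation}\label{eq:marks}
\ALG\ge\sum_{v\text{ marked}}w(v)-\sum_{\substack{uv\in E\\ u,v\text{ marked}}}\min(w(u),w(v)).
\end{equation}

Let $Y=\E[y(V)]$, and let $F=\{v: y(v)>0,\ \ell(v,V)>6\rho\,w(v)\}$. Both $y(v)$ and the event $v\in F$ depend only on the blocks of the vertices to the left of $v$. So, in expectation, each block receives one third of $y(F)$ and one third of $y(V\setminus F)$. Also, for every independent set $J$ and every $X\subseteq V$,
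\begin{equation}\label{eq:ind}
\sum_{v\in J}y(X\cap L(v))\le\rho\,y(X).
\end{equation}

(i) \emph{The optimum.} Sum $w(o)\le y(o)+y(P\cap L(o))$ over $o\in O$, use \eqref{eq:ind}, and take expectations. This gives $\OPT\le(1+\rho/3)Y$.

(ii) \emph{The first sum in \eqref{eq:marks}.} Choose an independent set $J\subseteq F\cap P$ greedily from right to left. Every vertex of $F\cap P$ is in $J$ or is a left neighbor of a member of $J$. For $v\in J$ we have $w(v)=y(v)+y(P\cap L(v))$ and $6\rho\,w(v)<\ell(v,V)\le y(L(v))$. Hence, by \eqref{eq:ind},
\[
y(F\cap P)\le w(J)\le y(V)/6 .
\]
It follows that $\E[y(F)]\le Y/2$. Every $v\in R\setminus F$ with $y(v)>0$ passes. So the expected marked weight is at least $p\,\E[y(R\setminus F)]\ge pY/6$.

(iii) \emph{The second sum in \eqref{eq:marks}.} Its expectation is at most
\[
p^2\,\E\sum_{v\in R}x(v)\,\ell(v,R)\,\one\{v\text{ passes}\}.
\]
Condition on $P$ and on $v\in R$. Then $\Lambda=\ell(v,Q)+\ell(v,R)$ is fixed. Each of its terms is at most $w(v)$, and goes to $Q$ or $R$ by an independent fair coin. We claim that
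\[
\E[\ell(v,R)\one\{v\text{ passes}\}]\le12\rho\,w(v).
\]
If $\Lambda\le24\rho\,w(v)$, this follows from $\E[\ell(v,R)]=\Lambda/2$. Otherwise, passing forces $\ell(v,R)-\ell(v,Q)>\Lambda/2$. This difference has mean zero and variance at most $w(v)\Lambda$. By Chebyshev's inequality, $v$ passes with probability at most $4w(v)/\Lambda$, and the expectation is at most $4w(v)$. This proves the claim. So the second sum has expectation at most $12\rho p^2\,\E[y(R)]=4\rho p^2Y$.

Altogether, $\E[\ALG]\ge(p/6-4\rho p^2)Y=Y/(576\rho)$, and (i) completes the proof.
\end{proof}

\section{The upper bound and the advice complexity}

We now show that Theorem~\ref{thm:main} is optimal up to a factor of $e(1+\frac1{2b})$. The construction adapts the disjoint-groups example of Babaioff, Immorlica and Kleinberg \cite{BIK}. We check that revoking does not help against it.

\begin{theorem}\label{thm:ub}
In the random order model, even with unit weights and $n$ known, no randomized revoking algorithm has competitive ratio greater than

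(i) $1/(2b)$ on graphs of bipartite density at most $b$;

(ii) $1/\rho$ on graphs of inductive independence number at most $\rho$;

(iii) $1/d$ on unions of at most $d$ intervals.
\end{theorem}

\begin{proof}
Fix an integer $r\ge2$ and a small $\varepsilon>0$ with $1/\varepsilon$ an integer. Let $W$ be a large multiple of $1/\varepsilon$. Let $H$ consist of $K$ disjoint copies of the complete multipartite graph with $W$ parts of size $r$. The input is the subgraph induced by a uniformly random set of $n=\varepsilon KW$ vertices. Thus the arrivals are sampled from $V(H)$ without replacement. We allow the algorithm to know $H$ and the position of each arrival in it.

In each copy, the held vertices lie in a single part. Call an arrival \emph{lucky} if its part currently contains a held vertex. The number of held vertices minus the number of copies containing one can grow only at a lucky arrival, and then by at most one. So \ALG is at most $K$ plus the number of lucky arrivals. Given any history, the next arrival is lucky with probability at most
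\begin{equation}\label{eq:lucky}
\frac{K(r-1)}{KWr-n}\le\frac1W .
\end{equation}
Hence $\E[\ALG]\le(1+\varepsilon)K$.

To estimate \OPT, select each vertex of $H$ independently with probability $\varepsilon/(2r)$. By Chebyshev's inequality, more than $n$ vertices are selected with probability at most $2/n$. Otherwise the selected set can be extended at random to a uniform set of size $n$. So a given copy has no part that lies entirely in the input with probability at most
\[
\bigl(1-(\varepsilon/2r)^r\bigr)^W+2/n .
\]
Fix $W$ so large that this is at most $\varepsilon$ for all $K\ge1$. Then $\E[\OPT]\ge(1-\varepsilon)rK$. Letting $K\to\infty$ and then $\varepsilon\to0$ shows that the competitive ratio on these inputs is at most $1/r$.

(i) Take $r=2b$. An induced bipartite subgraph meets at most two parts of each copy. If it has $a$ and $a'$ vertices in them, then it has $aa'\le b(a+a')$ edges in that copy.

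(ii) Take $r=\rho$; the case $\rho=1$ is trivial. Each copy has independence number $r$, so any left-to-right order will do.

(iii) Take $r=d$; the case $d=1$ is trivial. We represent one copy as follows (compare \cite{HTW}). An Euler tour of the complete directed graph on $\{1,\dots,r\}$ gives a word $z_1z_2\cdots$ in which every ordered pair of distinct letters occurs consecutively, and every letter occurs at most $r$ times. Represent vertex $i$ of part $a\in\{0,\dots,W-1\}$ by the union of the intervals $[j+\frac aW,\,j+1+\frac aW)$ over all $j$ with $z_j=i$. Vertices of the same part are disjoint. For $a<a'$, vertex $i$ of part $a$ meets vertex $i$ of part $a'$ at any occurrence of $i$. It meets vertex $i'\ne i$ of part $a'$ where $i'$ is followed by $i$. Different copies are placed far apart.
\end{proof}

The same inputs give a bound on the advice complexity. Here the oracle that writes the advice knows both the graph and the arrival order.

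\begin{theorem}\label{thm:advice}
For every $b$ and every $\delta>0$, there is $\kappa>0$ with the following property. In the random order model, no revoking algorithm that reads at most $\kappa n$ advice bits, for all large $n$, has competitive ratio at least $1/(2b)+\delta$ on unweighted graphs of bipartite density at most $b$.
\end{theorem}

\begin{proof}
Use the inputs above with $r=2b$. Choose $\varepsilon$ so that $\frac{1+2\varepsilon}{(1-\varepsilon)r}<\frac1r+\delta$, and set $\kappa=1/(4W)$. Then $\kappa n=\varepsilon K/4$.

Fix the random bits of the algorithm. Each of the at most $2^{\varepsilon K/4}$ advice strings defines an online algorithm; we stop it if it attempts an infeasible move or reads too many bits. By \eqref{eq:lucky}, its number of lucky arrivals is stochastically dominated by $\mathrm{Bin}(n,1/W)$, which has mean $\varepsilon K$. By the Chernoff bound, this number exceeds $2\varepsilon K$ with probability at most $e^{-\varepsilon K/3}$. Since always $\ALG\le rK$, a union bound over the advice strings gives
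\[
\E[\ALG]\le(1+2\varepsilon)K+rK\,2^{\varepsilon K/4}e^{-\varepsilon K/3}.
\]
As $K\to\infty$, the last term vanishes, while $\E[\OPT]\ge(1-\varepsilon)rK$. The theorem follows.
\end{proof}

\end{document}
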